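# PROGRAM-REGULATED AVERAGING OF SUBGRADIENTS: THE RATE $N^{-1+o(1)}$ FOR LIPSCHITZ CONVEX FUNCTIONS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## FOREWORD

A subgradient method is program-regulated if all its coefficients are chosen before the computation begins. On Lipschitz convex functions the known guarantee for such methods is of order $N^{-1/2}$ after $N$ steps. This paper shows that in every fixed dimension nested averages of subgradients, with fixed nonnegative weights, guarantee the order $N^{-1+\eta}$ for every $\eta>0$ and all large $N$. For nonnegative weights the exponent 1 is optimal. In fixed dimension the same procedure accelerates smooth minimization with inexact gradients without accumulating their errors, up to a factor $N^\eta$. The results are asymptotic, and the threshold for $N$ grows very rapidly with the dimension.

## CONTENTS

1. Overview of Results in Methods with Averaging of Subgradients
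2. Nested Averaging of Subgradients with Program Regulation
3. Accumulation of Errors in a Space of Fixed Dimension
4. Rates of Convergence and Their Sharpness
5. A Posteriori Estimates of Accuracy for Nested Averaging

## 1. OVERVIEW OF RESULTS IN METHODS WITH AVERAGING OF SUBGRADIENTS

The generalized gradient descent (GGD) of N.Z. Shor [17],

$$x^{s+1}=x^s-r_sg^s,\qquad g^s\in\partial f(x^s),\quad r_s\ge0, \tag{1.1}$$

needs little memory and tolerates errors, but converges slowly.

Averaging of past subgradients was proposed early, for example by A.M. Gupal and L.G. Bazhenov [9]. N.D. Chepurnoj [2] attributed the slowness of GGD to its lack of memory. He studied moving and weighted averages, and suggested that a posteriori estimates could give a formal reason to prefer them. He did not obtain a better rate.

To separate the effect of averaging from that of adaptation, consider the *program-regulated averaging methods*

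$$x^s=x^0-\sum_{i<s}h_{s,i}\,g^i,\qquad h_{s,i}\ge0,\quad s=1,\dots,N. \tag{1.2}$$

The numbers $h_{s,i}$ are fixed in advance. Such a method uses no function values, norms, scalar products or random numbers. Both averaging schemes of [2] have this form when their weights and step sizes are prescribed.

Let $f$ have Lipschitz constant $L$, and let a minimizer lie within distance $R$ of $x^0$. When the dimension exceeds $N$, the best possible guarantee is $LR/\sqrt{N+1}$ [13, 5]. This order is attained with double averaging [15], with other fixed coefficients [4], and with no averaging at all [18]. A. Zoll and B. Grimmer [19] have characterized the optimal methods. In high dimension, therefore, averaging does not improve the worst case.

In fixed dimension this lower bound eventually ceases to apply. Cutting-plane and space dilation methods then converge geometrically [13, 16, 17], but they process the subgradients nonlinearly. GGD with a suitable step rule is also fast under a sharpness assumption, at a rate depending on the conditioning of $f$ [7]. To our knowledge, no method (1.2) has been shown to beat the exponent $1/2$ uniformly over Lipschitz convex functions, even in the plane.

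A related barrier occurs for smooth functions. O. Devolder, F. Glineur and Yu. Nesterov [3] considered the inexact oracle (1.3) below. They proved that a guarantee $C_1HR^2N^{-\alpha}+C_2\delta N^{\alpha'}$ with absolute constants requires $\alpha'\ge\alpha-1$. In this sense acceleration forces errors to accumulate.

This paper shows that both barriers disappear in every fixed dimension, within the class (1.2). For each dimension $n$, each $\eta>0$ and all sufficiently large $N$, we obtain the following bounds on $f(x^N)-f^*$.

| Convex problem | Known dimension-free order | This paper, $n$ fixed |
|---|---|---|
| Lipschitz function | $LRN^{-1/2}$ | $LRN^{-1+\eta}$ |
| Gradient $\nu$-Hölder with constant $M$, $0<\nu<1$ | $MR^{1+\nu}N^{-(1+3\nu)/2}$ [14] | $MR^{1+\nu}N^{-1-\nu+\eta}$ |
| Inexact oracle, accelerated method | $HR^2N^{-2}+\delta N$ [3] | $N^\eta(HR^2N^{-2}+\delta)$ |

The first bound is optimal for the class (1.2) up to the factor $N^\eta$, and so is the third when $\delta\le HR^2$. By comparison, the iterates of GGD cannot beat the order $N^{-1/2}$ in the plane under any step rule. The a posteriori estimate of [2], taken with our weights, also has the improved order.

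The building block of our algorithm is known. It is the accelerated scheme of [1, 6], applied to a proximal subproblem. Acceleration with inexact proximal steps goes back to [8, 11], and recursion over several scales was used in [10] for sums of non-interacting smooth functions. The new ingredient is Theorem 3.1, which bounds the growth of errors under repeated nesting.

We now fix the general assumptions. The problem is

$$\min_{x\in E^n}f(x), \tag{$*$}$$

where $E^n$ is Euclidean space and $f$ is finite and convex. There is a minimizer $x^*$ with $\|x^0-x^*\|\le R$, where $R>0$, and $f^*=f(x^*)$. An *oracle of type* $(\delta,H)$, with $\delta\ge0$ and $H>0$, returns at each point $x$ the slope $g$ of an affine function $\ell$ such that

$$0\le f(u)-\ell(u)\le \frac H2\|u-x\|^2+\delta\qquad\text{for all }u. \tag{1.3}$$

The answers are otherwise arbitrary and may differ when a point is repeated. The same applies to subgradient oracles.

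## 2. NESTED AVERAGING OF SUBGRADIENTS WITH PROGRAM REGULATION

The algorithm forms a weighted average of subgradients, treats it as a new oracle answer, and repeats this construction $J$ times.

### Description of Algorithm 1

Let $q\ge3$ and $J\ge1$ be integers. Put

$$T=4\lceil q\ln^2q\rceil,\qquad \lambda_i=q^{2i}/H,\qquad \beta_i=\lambda_i-\lambda_{i-1}.$$

Let $\theta\in(0,1)$ solve $2\theta^2(q^2-1)=1-\theta$. Then

$$\frac1{2q}\le\theta\le\frac1q,\qquad \frac{\theta^2\beta_i}{\lambda_{i-1}}=\frac{1-\theta}2. \tag{2.1}$$

The procedure $A_0(x)$ returns the oracle answer at $x$. For $i\ge1$ the procedure $A_i(x)$ is as follows.

**Step 1.** Put $y^0=u^0=x$, $\;v^0=e^0=A_{i-1}(y^0)$ and $z^0=x-\beta_ie^0$.

**Step 2.** For $t=1,\dots,T$ compute

$$y^t=(1-\theta)u^{t-1}+\theta z^{t-1},\qquad v^t=A_{i-1}(y^t),$$

$$e^t=(1-\theta)e^{t-1}+\theta v^t,\qquad z^t=x-\beta_ie^t,\qquad u^t=(1-\theta)u^{t-1}+\theta z^t.$$

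**Step 3.** Return $e^T$.

Algorithm 1 executes $A_J(x^0)$. Denote the successive oracle points by $x^0,\dots,x^N$, where $N+1=(T+1)^J$. The result is the last point $x^N$.

Every returned vector is a fixed convex combination of oracle answers. Every $x-y^t$ is a fixed nonnegative combination of $v^0,\dots,v^{t-1}$. Hence Algorithm 1 has the form (1.2). It stores $O(J)$ vectors.

**THEOREM 2.1** *Let $n\ge1$ and $\eta>0$. Choose an integer $p>2/\eta$, put $m=(15p^2)^{n+1}$, and fix $J\ge p(m+2)$. For all $q\ge q_0(n,\eta,p,J)$, Algorithm 1 applied to any problem $(*)$ with any oracle of type $(\delta,H)$ gives*

$$f(x^N)-f^*\le N^\eta\left(\frac{HR^2}{N^2}+\delta\right).$$

The proof occupies the rest of this section and Section 3. The estimates in this section do not depend on the dimension.

### Normalization and notation

The algorithm is unaffected by a change in the units of length and of function values. We may therefore assume

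$$H=1,\qquad \delta+HR^2q^{-2J}=1. \tag{2.2}$$

Below $n,p,J$ are fixed and $q$ is large. We write $X\lesssim Y$ if $X\le C(\ln q)^CY$. A quantity is *polynomially bounded* if its magnitude is at most $q^C$, and *negligible* if it is $O(q^{-A})$ for every $A$. All such estimates are uniform in $f$ and in the oracle answers.

The output of Step 3 is $\sum_t\omega_tv^t$, where

$$\omega_0=(1-\theta)^T,\qquad \omega_t=\theta(1-\theta)^{T-t}\quad(1\le t\le T).$$

These weights sum to 1, and the total weight of the indices $t<3T/4$ is negligible. Also $1\le\theta T\lesssim1$.

Let $F_0$ be the largest convex function lying below all quadratics $\ell(u)+\frac12\|u-x\|^2+1$, where $(x,\ell)$ satisfies (1.3). Then $f\le F_0\le f+1$. The conjugate of each quadratic is $\frac12\|\cdot\|^2$ plus an affine function. Hence the conjugate of $F_0$ is 1-strongly convex, and $\nabla F_0$ is 1-Lipschitz.

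For $i\ge1$ define the Moreau envelopes

$$F_i(x)=\min_y\Big\{F_{i-1}(y)+\frac{\|y-x\|^2}{2\beta_i}\Big\}=\min_y\Big\{F_0(y)+\frac{\|y-x\|^2}{2(\lambda_i-1)}\Big\}.$$

The gradient of $F_i$ is $1/\lambda_i$-Lipschitz. By (2.2),

$$f^*\le F_i\le F_0,\qquad F_J(x^0)\le f^*+2. \tag{2.3}$$

We shall use the standard inequalities

$$\lambda\|\nabla\varphi(y)\|^2\le2\varphi(y),\qquad \sqrt{\varphi(u)}\le\sqrt{\varphi(y)}+\frac{\|u-y\|}{\sqrt{2\lambda}}, \tag{2.4}$$

valid for a function $\varphi\ge0$ with $1/\lambda$-Lipschitz gradient. Both follow from the quadratic upper bound for $\varphi$ at $y$.

An execution of $A_i(x)$ is a *call of level $i$ with anchor $x$*. Its *children* are the calls $A_{i-1}(y^t)$. To each call we attach an affine *minorant* $\ell\le F_i$ whose slope is the output of the call.

At level 0 the minorant is the function in (1.3). At level $i\ge1$, let $\ell_t$ be the minorants of the children, and put

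$$\bar\ell_0=\ell_0,\qquad \bar\ell_t=(1-\theta)\bar\ell_{t-1}+\theta\ell_t,$$

$$\ell(u)=\min_y\Big\{\bar\ell_T(y)+\frac{\|y-u\|^2}{2\beta_i}\Big\}=\sum_t\omega_t\ell_t(u)-\frac{\beta_i}2\|e^T\|^2. \tag{2.5}$$

The *error* of the call is $D=F_i(x)-\ell(x)\ge0$. At level 0 we have $D\le1$. By (2.4) applied to $F_i-\ell$, the output $v$ of a call satisfies

$$\lambda_i\|v-\nabla F_i(x)\|^2\le2D. \tag{2.6}$$

### Estimates for one call

Consider a call of level $i\ge1$ with anchor $x$. Write $\lambda=\lambda_{i-1}$ and $\beta=\beta_i$, and let $D_t$ be the errors of its children. Put

$$\Phi(y)=F_{i-1}(y)+\frac{\|y-x\|^2}{2\beta},\qquad \Psi_t(y)=\bar\ell_t(y)+\frac{\|y-x\|^2}{2\beta},$$

$$\Gamma_t=\Phi(u^t)-\Psi_t(z^t),\qquad \bar y=\sum_t\omega_ty^t.$$

Let $y^*$ minimize $\Phi$, so that $\Phi(y^*)=F_i(x)$. The minimizer of $\Psi_t$ is $z^t$.

**LEMMA 2.1** *For $1\le t\le T$,*

$$D\le\Gamma_T,\qquad \Gamma_t\le(1-\theta)\Gamma_{t-1}+2D_t, \tag{2.7}$$

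$$\|z^t-y^*\|^2\le2\beta\Gamma_t,\quad \|y^t-y^*\|^2\le2\beta\Gamma_{t-1},\quad \Phi(y^t)\le F_i(x)+10\Gamma_{t-1}. \tag{2.8}$$

*Moreover,*

$$D\le\sum_t\omega_tD_t+\sum_t\omega_t(v^t,y^t-\bar y)+\frac{\|\bar y-z^T\|^2}{2\beta}. \tag{2.9}$$

**PROOF** We have $D=\Phi(y^*)-\Psi_T(z^T)\le\Gamma_T$.

Note that $u^t-y^t=\theta(z^t-z^{t-1})$. Apply (2.4) to $F_{i-1}-\ell_t$ and use (2.1):

$$F_{i-1}(u^t)\le\ell_t(u^t)+2D_t+\frac{1-\theta}{2\beta}\|z^t-z^{t-1}\|^2.$$

Since $u^t=(1-\theta)u^{t-1}+\theta z^t$ and $\ell_t\le F_{i-1}$, it follows that

$$\Phi(u^t)\le(1-\theta)\Phi(u^{t-1})+2D_t+\theta\Big[\ell_t(z^t)+\frac{\|z^t-x\|^2}{2\beta}\Big]+\frac{1-\theta}{2\beta}\|z^t-z^{t-1}\|^2.$$

The last two terms sum to $\Psi_t(z^t)-(1-\theta)\Psi_{t-1}(z^{t-1})$. This proves (2.7).

For $t\ge0$ we have $\Psi_t(z^t)\le\Psi_t(y^*)\le\Phi(y^*)\le\Phi(u^t)$. By strong convexity, both $u^t$ and $z^t$ lie within $\sqrt{2\beta\Gamma_t}$ of $y^*$. This gives the first two bounds in (2.8). It also gives

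$$\|y^t-u^{t-1}\|^2\le8\theta^2\beta\Gamma_{t-1}\le4\lambda\Gamma_{t-1}.$$

The gradient of $\Phi$ is $2/\lambda$-Lipschitz, so (2.4) applied to $\Phi-\Phi(y^*)$ yields the third bound.

Finally,

$$D\le\Phi(\bar y)-\Psi_T(z^T)=F_{i-1}(\bar y)-\bar\ell_T(\bar y)+\frac{\|\bar y-z^T\|^2}{2\beta}.$$

Convexity of $F_{i-1}$ and the identity $F_{i-1}(y^t)-\ell_t(\bar y)=D_t+(v^t,y^t-\bar y)$ give (2.9). ∎

**LEMMA 2.2** *For large $q$, every call of level $i$ in Algorithm 1 has $D\le2(9q)^i$. All outputs, all gaps $\Gamma_t$, all values $F_i(x)-f^*$ at anchors, and the distances of all constructed points from $x^0$ are polynomially bounded. Every call of positive level satisfies*

$$D\le4q\sum_t\omega_tD_t+\text{a negligible term}. \tag{2.10}$$

**PROOF** For a call of level $i$ with an arbitrary anchor $x$, put $S=1+F_i(x)-f^*$. By (2.4) and (2.6), its output satisfies

$$\lambda_i\|v\|^2\le4(S+D). \tag{2.11}$$

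We show by induction that $D\le(9q)^i+\varepsilon_iS$, with $\varepsilon_i$ negligible. This is clear for $i=0$.

Let $i\ge1$, and let $S_t$ denote the quantity $S$ for child $t$. Inequality (2.4) for $F_{i-1}-f^*$, followed by the Cauchy inequality, gives $S_0\le(1+\beta/\lambda)S=q^2S$. By the induction hypothesis and (2.11),

$$\Gamma_0=D_0+\beta\|v^0\|^2/2\le q^CS.$$

For $t\ge1$, (2.8) gives $S_t\le S+10\Gamma_{t-1}$. Substitute the induction hypothesis into (2.7). For large $q$ we have $20\varepsilon_{i-1}\le\theta/2$, and therefore

$$\Gamma_t\le(1-\theta/2)^t\Gamma_0+8q\big((9q)^{i-1}+\varepsilon_{i-1}S\big).$$

At $t=T$ this completes the induction. It also shows that all $\Gamma_t$ and $S_t$ are at most $q^CS$.

The outermost call has $S\le3$ by (2.3). Hence $S$ is polynomially bounded throughout the run. This gives the bounds on errors and gaps, and (2.11) gives the bound on outputs. The bound on distances follows from Steps 1 and 2. Iterating (2.7) and using $2/\theta\le4q$ gives (2.10). ∎

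## 3. ACCUMULATION OF ERRORS IN A SPACE OF FIXED DIMENSION

Inequality (2.10) allows the error to grow by a factor of order $q$ at each level. We show that in fixed dimension the long-run growth is much slower.

The reason is geometric. A level set in $E^n$ has only $n$ principal lengths, so some long range of scales contains none of them. At those scales every direction is either very short or very long. Along the short directions the iteration is a strict linear contraction. Along the long directions convexity makes the outputs small on average. Across this range we can use (2.9) instead of (2.10).

**THEOREM 3.1** *Assume (2.2). Let $p,J\ge1$ be integers, and put $m=(15p^2)^{n+1}$ and $\Delta_i=q^{m+1+i/p}$. For all sufficiently large $q$, depending only on $n,p,J$, every call of level $i$ in Algorithm 1 has error at most $\Delta_i$.*

**PROOF** For $i\le m$ this follows from Lemma 2.2. Let $j>m$, and suppose the assertion holds below level $j$. Fix a call of level $j$, which we term the *root*. Put

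$$\Delta=\Delta_j,\qquad r=\sqrt{\lambda_j\Delta}.$$

By (2.7), Lemma 2.2 and the induction hypothesis, every call of level $1\le i\le j$ satisfies

$$\Gamma_t\le5q\Delta_{i-1}\qquad(t\ge T/2-1). \tag{3.1}$$

In particular, the root error is at most $5q\Delta$. By (2.8),

$$F_{i-1}(y^t)+\frac{\|y^t-x\|^2}{2\beta_i}\le F_i(x)+50q\Delta_{i-1}\qquad(t\ge T/2). \tag{3.2}$$

**Centering.** Let $\hat x$ be the root anchor. Put $\hat v=\nabla F_j(\hat x)$ and $c_i=\hat x-(\lambda_j-\lambda_i)\hat v$. The formula for the gradient of an envelope gives $\nabla F_i(c_i)=\hat v$ for $i\le j$. Replace $F_i$ by

$$u\mapsto F_i(c_i+u)-F_i(c_i)-(\hat v,u).$$

Shift the minorants of level $i$ in the same way, subtracting the same affine function. Subtract $\hat v$ from all vectors $v^t,e^t$. In a call of level $i$, subtract $c_i$ from the anchor and $c_{i-1}$ from $y^t,u^t,z^t$.

Since $c_i-c_{i-1}=\beta_i\hat v$, completing the square shows that the envelope relations, (2.5), the relation $z^t=x-\beta_ie^t$ and the recurrences of Step 2 are preserved. The functions $\Phi$ and $\Psi_t$ are translated and changed by one common constant. Thus the errors, the gaps, (2.6)–(2.10), (3.1) and (3.2) are preserved too. Only the initial condition changes: $y^0=u^0$ now differs from $x$ by the polynomially bounded vector $\beta_i\hat v$.

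We keep the old letters. The root anchor is now 0, and

$$0=F_i(0)\le F_i\le F_0\qquad(i\le j).$$

Descend from the root at random, choosing child $t$ with probability $\omega_t$ at each level. Let $\mathbf E_i$ denote expectation over the resulting call of level $i$. A descendant is *late* if all choices leading to it have $t\ge T/2$. The probability of not being late is negligible.

Apply (3.2) along the path to a late call of level $i$. Its anchor satisfies

$$F_i(x)\lesssim q\Delta,\qquad \|x\|\lesssim\sqrt q\,r. \tag{3.3}$$

**Choice of scales.** The set

$$K=\{\zeta:\ F_0(\zeta)\le\Delta,\ \|\zeta\|\le r\}$$

is convex and compact, and contains a neighborhood of 0. Choose $\zeta^1,\dots,\zeta^n\in K$ successively, each at the greatest possible distance from the linear span of its predecessors. Denote these distances by $d_1\ge\dots\ge d_n>0$.

Consider the $n+1$ disjoint intervals

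$$\big(rq^{-15p^2\gamma},\ rq^{-\gamma}\big],\qquad \gamma=1,\ 15p^2,\ \dots,\ (15p^2)^n.$$

One of them contains no $d_l$. Fix its $\gamma$, and put

$$b=p(2\gamma+4),\qquad a=p(b+1).$$

Then $b<a$ and $2a+1\le15p^2\gamma\le m<j$.

Let $k$ be the number of $d_l$ exceeding $rq^{-\gamma}$, possibly zero. Let $P$ be the orthogonal projector onto the span of $\zeta^1,\dots,\zeta^k$, and let $Q=I-P$. By construction,

$$\|Q\zeta\|\le rq^{-2a-1}\qquad(\zeta\in K). \tag{3.4}$$

**Long directions.** We claim that the outputs satisfy

$$\mathbf E_i\|Pv\|\lesssim q^{1+\gamma}\Delta/r\qquad(0\le i\le j). \tag{3.5}$$

Fix $\zeta\in K$. For the minorant $\ell$ of any descendant, the numbers $X=\Delta-\ell(\zeta)$ and $Y=-\ell(0)$ are nonnegative. Moreover $(v,\zeta)=\Delta-X+Y$.

By (2.5), the root minorant $\ell_{\rm root}$ is at most $\mathbf E_i\ell$. The root error equals $-\ell_{\rm root}(0)$ and is at most $5q\Delta$. By (2.6), the slope of $\ell_{\rm root}$ has norm at most $\sqrt{10q\Delta/\lambda_j}$. Consequently

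$$\mathbf E_iY\le5q\Delta,\qquad \mathbf E_iX\le\Delta+5q\Delta+\sqrt{10q}\,\Delta,$$

and so $\mathbf E_i|(v,\zeta)|\lesssim q\Delta$.

Let $\chi^1,\dots,\chi^n$ be the Gram–Schmidt orthonormalization of $\zeta^1,\dots,\zeta^n$. The choice of the points gives $|(\zeta^l,\chi^{l'})|\le d_{l'}$ for $l'<l$. Hence

$$d_l|(v,\chi^l)|\le|(v,\zeta^l)|+\sum_{l'<l}d_{l'}|(v,\chi^{l'})|.$$

Induction on $l$ gives $d_l\,\mathbf E_i|(v,\chi^l)|\lesssim q\Delta$. Dividing by $d_l$ and summing over $l\le k$ proves (3.5).

**Short directions.** We claim that every late call of level $i\ge j-a$, with anchor $x$ and output $v$, satisfies

$$\|Q(x-\lambda_iv)\|\lesssim\sqrt{\lambda_i\Delta_{j-a}}. \tag{3.6}$$

First let $i=j-a$. The point $\pi=x-(\lambda_i-1)\nabla F_i(x)$ minimizes $F_0(y)+\|y-x\|^2/(2(\lambda_i-1))$. By (3.3), $F_0(\pi)\lesssim q\Delta$ and $\|\pi\|\lesssim\sqrt q\,r$. Since $F_0$ is convex and $F_0(0)=0$, we have $\pi/\tau\in K$ for some $1\le\tau\lesssim q$. Thus (3.4) gives

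$$\|Q\pi\|\lesssim rq^{-2a}\le rq^{-a-a/(2p)}=\sqrt{\lambda_i\Delta_i}.$$

Now write

$$x-\lambda_iv=\pi-\nabla F_i(x)+\lambda_i(\nabla F_i(x)-v).$$

The last term has norm at most $\sqrt{2\lambda_i\Delta_i}$ by (2.6). By (2.4) and (3.3), $\|\nabla F_i(x)\|\lesssim\sqrt{q\Delta/\lambda_i}$, which is at most $\sqrt{\lambda_i\Delta_i}$ because $i>a$. This proves (3.6) at level $j-a$.

Next take a late call of level $i>j-a$, and assume (3.6) at level $i-1$. Put

$$\lambda=\lambda_{i-1},\qquad \sigma=\sqrt{\lambda\Delta_{j-a}},\qquad y^\circ=x/q^2,$$

$$U_t=Q(u^t-y^\circ),\qquad W_t=\theta Q(z^t-y^\circ),\qquad \xi_t=Q(y^t-\lambda v^t).$$

The children with $t\ge T/2$ are late, so $\|\xi_t\|\lesssim\sigma$ for these $t$. We have $Q(y^t-y^\circ)=(1-\theta)U_{t-1}+W_{t-1}$ and $z^t=(1-\theta)z^{t-1}+\theta(x-\beta_iv^t)$. Using (2.1), we obtain

$$\begin{pmatrix}U_t\\W_t\end{pmatrix}=\frac{1-\theta}2\left[\begin{pmatrix}1+\theta&1\\-1+\theta&1\end{pmatrix}\begin{pmatrix}U_{t-1}\\W_{t-1}\end{pmatrix}+\begin{pmatrix}\xi_t\\\xi_t\end{pmatrix}\right].$$

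The linear part has norm at most $\frac{1-\theta}2(\sqrt2+\sqrt2\,\theta)\le1/\sqrt2$. The state at time $T/2-1$ is polynomially bounded. Therefore $\|U_t\|+\|W_t\|\lesssim\sigma$ for $t\ge3T/4-1$. It follows that

$$\|Q(y^t-y^\circ)\|+\|Q(\lambda v^t-y^\circ)\|\lesssim\sigma\quad(t\ge3T/4),\qquad \|Q(z^T-y^\circ)\|\lesssim q\sigma. \tag{3.7}$$

Since $x-\lambda_ie^T=\frac{q^2}{q^2-1}(z^T-y^\circ)$, this proves (3.6) at level $i$.

**The error of a late call.** Take a late call of level $i>j-a$. Split each of the last two terms of (2.9) into its $Q$-part and its $P$-part. Indices $t<3T/4$ make negligible contributions to all the weighted sums.

Since $\sum_t\omega_t(y^t-\bar y)=0$, we may replace $Qv^t$ by $Q(v^t-y^\circ/\lambda)$. By (3.7), $\|Q(\bar y-y^\circ)\|\lesssim\sigma$, and the two $Q$-parts together are

$$\lesssim\frac{\sigma^2}\lambda+\frac{q^2\sigma^2}{\beta_i}\lesssim\Delta_{j-a}.$$

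For the $P$-parts put

$$\rho_i=\sqrt{q\lambda_i\Delta_i},\qquad \mu=\sum_t\omega_t\|Pv^t\|.$$

By (2.8) and (3.1), $\|z^T-\bar y\|\lesssim\rho_i$, and $\|y^t-\bar y\|\lesssim\rho_i$ for $t\ge T/2$. So the first $P$-part is $\lesssim\rho_i\mu$, up to a negligible term.

For the second, the definition of $e^t$ gives

$$\|P(z^t-x)\|\le\beta_i(1-\theta)^{t-T}\mu.$$

Substituting into the recurrences for $u^t$ and $y^t$, we get

$$\|P(y^t-x)\|\le(1-\theta)^t\|u^0-x\|+2\theta T\beta_i(1-\theta)^{t-T}\mu.$$

Multiply by $\omega_t$, sum over $t$, and recall that $\theta T\lesssim1$. Up to a negligible term, $\|P(\bar y-z^T)\|\lesssim\beta_i\mu$. Multiplying this by the bound $\|\bar y-z^T\|\lesssim\rho_i$ shows that the second $P$-part is also $\lesssim\rho_i\mu$, up to a negligible term.

As $\Delta_{j-a}\ge1$, we have proved

$$D-\sum_t\omega_tD_t\lesssim\Delta_{j-a}+\rho_i\mu. \tag{3.8}$$

**Summation over levels.** Take expectations in (3.8). Calls that are not late contribute negligibly, and $\mathbf E_i\mu=\mathbf E_{i-1}\|Pv\|$. Sum over $j-a<i\le j-b$. By (3.5) and the bound $\mathbf E_{j-a}D\le\Delta_{j-a}$,

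$$\mathbf E_{j-b}D\lesssim\Delta_{j-a}+\rho_{j-b}\,q^{1+\gamma}\Delta/r.$$

The choice of $a$ and $b$ gives

$$\Delta_{j-a}=q^{-b-1}\Delta,\qquad \rho_{j-b}=q^{1/2-b-b/(2p)}r=q^{-b-\gamma-3/2}r.$$

Hence $\mathbf E_{j-b}D\lesssim q^{-b-1/2}\Delta$.

Apply (2.10) through the remaining $b$ levels. The root error is $\lesssim q^{-1/2}\Delta$, and is therefore at most $\Delta$ for large $q$. There are finitely many levels, so one threshold for $q$ serves them all. ∎

**PROOF OF THEOREM 2.1** Return to the uncentered coordinates. By Theorem 3.1, inequality (3.2) holds at every level. Therefore

$$F_0(x^s)\le F_J(x^0)+50Jq\Delta_J \tag{3.9}$$

whenever the oracle call at $x^s$ is a late descendant of the outermost call. This includes $s=N$. By (2.3) and the choice of $J$,

$$f(x^N)-f^*\lesssim q^{m+2+J/p}\le q^{2J/p}.$$

In the original units the right side is multiplied by $\delta+HR^2q^{-2J}$. Since $q^J\le N\lesssim q^J$ and $2/p<\eta$, the theorem follows. ∎

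## 4. RATES OF CONVERGENCE AND THEIR SHARPNESS

As observed in [3], nonsmooth and Hölder-smooth functions admit oracles of type $(\delta,H)$. Theorem 2.1 therefore applies to them.

**THEOREM 4.1** *For every $n\ge1$ and $\eta>0$ there is $N_0(n,\eta)$ such that the following hold for problem $(*)$ when $N\ge N_0$.*

*a) Given $L$ and $R$, there is a method (1.2) such that*

$$f(x^N)-f^*\le N^\eta\left(\frac{LR}N+\varepsilon\right)$$

*for every $L$-Lipschitz $f$, every $\varepsilon\ge0$, and arbitrary $\varepsilon$-subgradients $g^s$ at the points $x^s$.*

*b) Given $M$, $R$ and $0<\nu<1$, there is a method (1.2) using exact gradients such that*

$$f(x^N)-f^*\le MR^{1+\nu}N^{-1-\nu+\eta}$$

*whenever $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\nu$ for all $x,y$.*

*The number of stored vectors depends only on $n$ and $\eta$.*

**PROOF** Use Theorem 2.1 with $\eta/2$. Take the largest $q$ for which Algorithm 1 makes at most $N$ steps, and repeat its last point as needed. For large $N$ it makes at least $N/2$ steps. Its error is then at most $N^{\eta/2}(4HR^2/N^2+\delta)$.

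In case a), an $\varepsilon$-subgradient $g$ at $x$ has norm at most $L$. For $\ell(u)=f(x)-\varepsilon+(g,u-x)$,

$$0\le f(u)-\ell(u)\le\varepsilon+2L\|u-x\|\le\frac H2\|u-x\|^2+\frac{2L^2}H+\varepsilon.$$

With $H=LN/R$ the error is at most $N^{\eta/2}(6LR/N+\varepsilon)$.

In case b), put $\rho=R/N$. The linearization error is at most

$$M\|u-x\|^{1+\nu}\le M\rho^{\nu-1}\|u-x\|^2+M\rho^{1+\nu}.$$

With $H=2M\rho^{\nu-1}$ the error is at most $9N^{\eta/2}M\rho^{1+\nu}$. In both cases it remains to require $N^{\eta/2}\ge9$. ∎

Let $\mathcal E_n(N)$ be the infimum, over methods (1.2), of the worst value of $f(x^N)-f^*$ in $E^n$, with $L=R=1$ and arbitrary exact subgradients.

**THEOREM 4.2** *For all $n,N\ge1$ we have $\mathcal E_n(N)\ge1/(3N)$. Consequently, for every fixed $n$,*

$$\lim_{N\to\infty}\frac{\ln\mathcal E_n(N)}{\ln N}=-1.$$

**PROOF** It suffices to use functions of one variable, with $x^0=0$. Suppose a method guarantees the error $\varepsilon$. Put $h_i=h_{N,i}$ and $S_t=\sum_{i=t}^{N-1}h_i$.

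Take $f(x)=\max\{x,-x/N\}$ and fix $t<N$. Let the oracle return 0 before step $t$, so that $x^t=0$, and return 1 at step $t$. All later subgradients are at least $-1/N$. Since the weights are nonnegative, $x^N\le-h_t+S_{t+1}/N$. The inequality $f(x^N)\le\varepsilon$ now gives

$$S_t\le(1+1/N)S_{t+1}+\varepsilon N.$$

Starting from $S_N=0$, we obtain $S_0\le\varepsilon N^2\big((1+1/N)^N-1\big)\le2\varepsilon N^2$.

Now take $f(x)=|x-1|/N$. Then $x^N\le S_0/N\le2\varepsilon N$, so $\varepsilon\ge1/N-2\varepsilon$. This is the lower bound. The limit follows from Theorem 4.1. ∎

**REMARK 1** Theorem 2.1 is sharp up to $N^\eta$ when $\delta\le HR^2$, even if negative coefficients are allowed in (1.2). Both lower bounds are standard, and we recall them with $n=1$, $x^0=0$.

For $f(x)=\kappa(x-R)^2/2$ with $0\le\kappa\le H$, exact gradients give $R-x^N=R\,\phi(\kappa)$. Here $\phi$ is a polynomial of degree at most $N$ with $\phi(0)=1$. Bernstein's inequality at $t=0$, applied to $t\phi(Ht^2)$ on $[-1,1]$, gives a worst error of at least $HR^2/(2(2N+1)^2)$. For $f(x)=\delta|x-R|/(2R)$, the function $\ell=0$ satisfies (1.3) at the origin. The method then never moves, and its error is $\delta/2$.

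**REMARK 2** The following elementary example shows that the gain cannot be obtained by step-size regulation alone. In the plane take

$$f(y,w)=\max\{|y|+\sigma w,\ 2|y|-2\sigma w\},\qquad \sigma=(12N)^{-1/2},\qquad x^0=(0,1).$$

Here $f^*=0$, $R=1$ and $L=3$. Let the oracle return $(\operatorname{sign}y,\sigma)$ when $|y|\le3\sigma w$, and $(2\operatorname{sign}y,-2\sigma)$ otherwise, with $\operatorname{sign}0=1$. Put $V=w+\sigma|y|$.

A step (1.1) of any length in the second case does not decrease $V$. In the first case it leaves $V$ at least $w-\sigma|y|\ge(1-6\sigma^2)V$. Hence $V\ge1/2$ during the first $N$ steps. Since $f\ge\sigma V$, each of these iterates has error at least $LR/(21\sqrt N)$.

**REMARK 3** A guarantee in dimension $k$ also holds in all smaller dimensions. Use the method of Theorem 4.1 a) with $n=k$ and $\eta=1/k$, and let $k$ grow sufficiently slowly with $N$. The resulting coefficients depend only on $N,L,R$. With exact subgradients they give the error $LRN^{-1+o(1)}$ in every fixed dimension simultaneously.

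Our proof requires a number of levels exponential in $n$, so it gives no practical iteration count. The best dependence of $N_0$ on $n$ remains open. So does the question whether negative coefficients can improve the exponent in Theorem 4.2.

## 5. A POSTERIORI ESTIMATES OF ACCURACY FOR NESTED AVERAGING

The accuracy estimates of [2] consist of a term involving an averaged subgradient and an average of the products $(g^s,x^s-x^0)$. Such estimates are now called accuracy certificates [12]. We show that the certificate of Algorithm 1 has the same order as its guarantee.

Let $w_s$ be the product of the weights $\omega_t$ along the path from the outermost call to the oracle call at $x^s$. These numbers are fixed in advance and sum to 1. Put

$$e=\sum_{s=0}^Nw_sg^s,\qquad \tilde x=\sum_{s=0}^Nw_sx^s,\qquad B=R\|e\|+\sum_{s=0}^Nw_s(g^s,x^s-x^0).$$

The vector $e$ is the output of $A_J(x^0)$. The number $B$ is computed without function values.

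**THEOREM 5.1** *Under the assumptions of Theorem 2.1, for all sufficiently large $q$,*

$$f(\tilde x)-f^*\le B+\delta,\qquad B\le N^\eta\left(\frac{HR^2}{N^2}+\delta\right).$$

*If $f$ is $L$-Lipschitz, the subgradients are exact and $H=LN/R$, then*

$$f(\tilde x)-f^*\le B\le3LRN^{-1+\eta}.$$

**PROOF** Let $\ell^s$ be the function (1.3) at $x^s$. Then

$$B=\sum_sw_s\ell^s(x^s)-\sum_sw_s\ell^s(x^0)+R\|e\|.$$

By convexity and (1.3),

$$f(\tilde x)\le\sum_sw_s\ell^s(x^s)+\delta,\qquad f^*\ge\sum_sw_s\ell^s(x^0)-R\|e\|.$$

This proves the first inequality. For exact subgradients $\ell^s(x^s)=f(x^s)$, and the term $\delta$ is not needed.

To estimate $B$, assume (2.2). Inequality (3.9) holds outside a set of indices of negligible total weight. With Lemma 2.2 this gives

$$\sum_sw_s\ell^s(x^s)\le F_J(x^0)+50Jq\Delta_J+1.$$

Repeated use of (2.5), together with Theorem 3.1 for the outermost call, gives

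$$\sum_sw_s\ell^s(x^0)\ge F_J(x^0)-\Delta_J+\frac{\beta_J}2\|e\|^2.$$

Finally, $R\|e\|-\beta_J\|e\|^2/2\le R^2/(2\beta_J)\le1$. Hence $B\lesssim q\Delta_J$, and we return to the original units as in the proof of Theorem 2.1. In the Lipschitz case take $\delta=2L^2/H=2LR/N$. ∎
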